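# Exact Worst-Case Error Floors for Correlation-Based Client Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedCor selects clients using the covariance of their loss changes, and its analysis suggests that this feedback removes the bias of non-uniform selection. We determine how far that conclusion extends, for FedAvg with equal client weights, diminishing learning rates and the exact first-order covariance.

Suppose that the participation frequencies are a fixed function of the covariance, and that this function takes two different values at points of continuity. For every $\kappa>1$ we construct a strongly convex federation, with condition number at most $\kappa$ and large anisotropic gradient noise, on which training fails to converge to the optimum with positive probability. For continuous functions, for FedCor and for the proxy used to analyze FedCor, the worst-case error is exactly that of repeating the strategy's most biased selection forever.

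We also give noiseless examples. For losses that differ by linear terms, the proxy always converges if $(\sqrt\kappa-1)(\sqrt{\kappa_V}-1)<2$, where $\kappa_V$ is the condition number of the update covariance. It can fail from every initial point if the product exceeds $2$. With at least two clients per round, FedCor itself can fail at $\kappa=\kappa_V=1$.

## 1. Introduction

In federated learning (FL), a server trains a model with a few clients in each round [1]. Choosing these clients actively can speed up training on heterogeneous data. However, favoring some clients changes the objective that is being minimized, and convergence bounds for biased selection usually contain a term that does not vanish [3, 4].

FedCor, due to Tang et al. [2], appears to avoid this trade-off. It models the clients' loss changes with a Gaussian Process (GP), sets the prior mean to zero, and selects clients from the covariance alone. Tang et al. show that a simplified version, the *proxy algorithm*, reaches the true optimum although its selection is biased. Their theorem has hypotheses beyond smoothness and strong convexity. In particular, model updates must be exactly Gaussian, and the minimizer of the selected clients' loss must move little when the covariance does (their Assumptions 1 and 7).

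We ask whether the guarantee survives without such hypotheses, possibly with a better selection criterion. Our negative answer rests on two observations:

1. **Wrong resting points are visible.** If a weighted average of the client gradients vanishes, the weights lie in the kernel of the covariance. A strategy can detect this and change its selection.
2. **Wrong cycles can be hidden.** While the model keeps moving, a small perturbation of the losses can prescribe the covariance. Two different reactions of the strategy suffice to keep the model moving forever.

Our contributions are as follows.

1. We prove a lower bound for every strategy that gives different, stable responses to two covariance matrices (Theorem 1). The strategy may be omniscient at all other times. The bound holds for every condition number above $1$, and the construction uses large anisotropic noise.
2. We obtain exact worst-case errors. FedCor and its proxy attain the largest value possible for any strategy. A fixed rule that treats the clients symmetrically and always converges must use uniform frequencies wherever it is continuous (Corollaries 1 and 2).
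3. For losses that differ by linear terms, we find the sharp conditioning threshold for convergence of the proxy (Theorem 2). FedCor has no such safe range once it selects two or more clients per round (Theorem 3). Neither counterexample uses noise.

## 2. Related Work

Cho et al. [3] analyze selection by local loss and obtain an upper bound with a residual bias term. Xu et al. [4] obtain a bound with such a term for determinantal scheduling. Upper bounds of this kind leave open whether feedback makes the bias cancel over time. Clustered sampling [5] takes a different route: it uses client similarities to reduce variance while keeping the update unbiased.

The closest lower bound is due to Wang et al. [6]. They show that fixed mismatched weights cause an error proportional to a $\chi^2$ divergence, and our Proposition 1(i) is a strongly convex form of their upper bound. Morishita [7] gives a related example for misspecified participation weights. These examples let training settle at the minimizer of a reweighted loss, which cannot happen under the proxy (Section 4.3). Cha et al. [8] prove rate lower bounds for arbitrary permutations, where participation is uniform by design. To our knowledge, no earlier lower bound covers general selection rules that respond to the loss covariance.

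We use several classical ideas. Lemma 1 is a version of the ODE method of stochastic approximation [9]. The planar part of our construction is a relay oscillator with hysteresis [10]. The Lyapunov function in Theorem 2 resembles the one for best-response dynamics [11]. The numerical threshold is Strang's condition for positivity of a Jordan product [12]; our contribution there is to show that it governs client selection.

## 3. Preliminary

A *federation* consists of $N$ twice continuously differentiable losses $l_k:\mathbb R^D\to\mathbb R$ with $mI\preceq\nabla^2l_k\preceq MI$, where $m>0$, and a noise matrix $B$. The global loss is $L=\frac1N\sum_kl_k$, with minimizer $w^*$. We write

$$G(w)=[\nabla l_1(w),\dots,\nabla l_N(w)],\qquad \zeta^2=\frac1N\sum_k\|\nabla l_k(w^*)\|^2,\qquad p=\frac1N\mathbf 1 .$$

In round $t$ the server selects a set $K_t$ of $C<N$ clients. Each starts from $w^t$ and takes $E$ steps

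$$w\leftarrow w-\eta_t\big(\nabla l_k(w)+B\xi\big)$$

with fresh standard Gaussian vectors $\xi$. The average of the results is $w^{t+1}$. A *schedule* is a positive nonincreasing sequence with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

Under uniform selection, the vector of client loss changes has covariance $\frac{E\eta_t^2}{C}\Sigma(w^t)$ to leading order in $\eta_t$, where

$$\Sigma(w)=G(w)^\top V(w)G(w),\qquad V(w)=BB^\top+E\,\frac{N-C}{N-1}\operatorname{Cov}_k\big(\nabla l_k(w)\big). \tag{1}$$

Here $\operatorname{Cov}_k$ is taken over a uniformly random client. This is the formula of [2, Corollary 1] with the update covariance $V$ written out, and we take (1) as the definition of $\Sigma$. Tang et al. treat $V$ as constant. The proof of Theorem 1 also works with $V=BB^\top$.

Rounds are grouped into blocks of length $R$, the GP training interval of [2]. Block $n$ starts at $w_n:=w^{nR}$, and we set $w_n=w_0$ for $n<0$. We give the following two strategies the exact matrix $\Sigma=\Sigma(w_n)$ throughout block $n$.

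**Proxy algorithm.** Select the $C$ largest entries of $\Sigma p$, breaking ties in favor of smaller indices.

**FedCor.** Select clients one at a time, each time maximizing

$$\beta^{\tau_k}\,\frac{(\tilde\Sigma p)_k}{\sqrt{\tilde\Sigma_{kk}}} \tag{2}$$

over the remaining clients. Here $\tilde\Sigma$ is the Gaussian posterior covariance given the coordinates already selected in this round. The annealing coefficient is $\beta\in(0,1]$, and $\tau_k$ counts earlier selections of $k$ in the block. A client with $\tilde\Sigma_{kk}=0$ has score $0$.

## 4. Main Results

We formulate the problem in Section 4.1, state the lower bound in Section 4.2, and explain its mechanism in Section 4.3. The proofs are in Appendix A.

### 4.1. Problem Formulation

Fix $N,C,E,R$. A *strategy* may randomize, and it may use the entire federation and the entire past. Let $\mathcal F_n$ be the history before the selections of block $n$. Let $\hat\pi_n$ list the fraction of the block's $CR$ slots given to each client, and put $\pi_n=\mathbb E[\hat\pi_n\mid\mathcal F_n]$. We measure selection bias by

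$$\chi^2(\pi)=N\|\pi-p\|^2=N\|\pi\|^2-1 .$$

The entries of $\pi_n$ are at most $1/C$, so $\chi^2(\pi_n)\le N/C-1$.

**Definition 1.** A strategy *answers* a matrix $\Sigma_0\succeq0$ with $\pi$ if there is an integer $P\ge0$ with the following property. For every $\delta>0$ there is a neighborhood $\mathcal U$ of $\Sigma_0$ in the positive semidefinite cone such that, in every block of every run,

$$\Sigma(w_n),\dots,\Sigma(w_{n-P})\in\mathcal U\quad\Longrightarrow\quad\|\pi_n-\pi\|\le\delta .$$

For example, if $\pi_n=f(\Sigma(w_n))$, the strategy answers every continuity point $\Sigma_0$ of $f$ with $f(\Sigma_0)$. This includes any fixed measurable rule applied to a fixed number of fresh samples from the prior $\mathcal N(0,\Sigma)$. Its $f$ is continuous at every nonsingular $\Sigma$, because the Gaussian law is continuous there in total variation.

For a strategy and a schedule, define

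$$\mathrm{Floor}_\kappa=\sup\ \operatorname{ess\,sup}\ \limsup_{t\to\infty}\frac{m^2\|w^t-w^*\|^2}{\zeta^2}.$$

The supremum ranges over initial points and over federations of any dimension with $M/m\le\kappa$ and $\zeta>0$. Two elementary facts serve as reference points.

**Proposition 1.** On every federation, the following hold almost surely.

1. If $\chi(\pi_n)\le\bar\chi$ for all $n$, then $\limsup_t\|w^t-w^*\|\le\bar\chi\zeta/m$. In particular, uniform sampling converges, and every strategy has $\mathrm{Floor}_\kappa\le N/C-1$.
2. If block $n$ uses the $C$ clients with the largest $\langle\nabla L(w_n),\nabla l_k(w_n)\rangle$, then $w^t\to w^*$.

We refer to these as parts (i) and (ii).

### 4.2. The Lower Bound

**Theorem 1.** Suppose that a strategy answers $\Sigma_+$ with $\pi_+$ and $\Sigma_-$ with $\pi_-\ne\pi_+$. Let $\chi=\max\{\chi(\pi_+),\chi(\pi_-)\}$. For every $\kappa>1$ and $\delta\in(0,1)$ there are a federation with $M/m\le\kappa$ and $\zeta>0$, a point $w^\circ$, and a number $S_0>0$ such that the event

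$$\liminf_{t\to\infty}\|w^t-w^*\|^2\ \ge\ (1-\delta)\,\chi^2\,\frac{\zeta^2}{m^2} \tag{3}$$

has positive probability for every initial point and every schedule. Its probability is at least $1-\delta$ if $w^0=w^\circ$ and $\sum_t\eta_t^2\le S_0^2$.

The constant in (3) matches Proposition 1(i). This gives exact values.

**Corollary 1.** Let $\kappa>1$, and let $\pi_n=f(\Sigma(w_n))$ for a fixed function $f$.

1. If $f$ is continuous and not constant, then $\mathrm{Floor}_\kappa=\sup_{\Sigma\succeq0}\chi^2(f(\Sigma))$.
2. If $f$ commutes with relabeling the clients and $\mathrm{Floor}_\kappa=0$, then $f=p$ at every continuity point.

**Corollary 2.** For every $\kappa>1$, every schedule and all $N,C,E,R,\beta$, both FedCor and its proxy have

$$\mathrm{Floor}_\kappa=\frac NC-1 .$$

This remains true if they use a best rank-$d$ approximation of $\Sigma$ with $d>C$.

### 4.3. Insights into the Lower Bound

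**Why a static example cannot work.** Let $V\succ0$ and $w\ne w^*$. The proxy selects above-average entries of $\Sigma p=G^\top V\nabla L$. The mean gradient $g$ of its selection therefore satisfies
$$\nabla L^\top Vg\ge\nabla L^\top V\nabla L>0 .$$
No mixture of such selections can hold the model at $w$, so a hard instance has to keep the model moving.

**How the construction works.** Two coordinates with slightly different curvatures form an oscillator. The answer $\pi_+$ accelerates it in one direction and $\pi_-$ in the other. The remaining coordinates have tiny gradients and large noise, so they determine $\Sigma$ while barely affecting the oscillator. They show $\Sigma_+$ and $\Sigma_-$ at places that confine the oscillator to a small annulus. Training would eventually alter these coordinates and reveal the bias. To prevent this, we use fresh coordinates on each small part of the annulus.

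**What information is missing.** To first order, the prior mean of the loss changes is $-E\eta_tG^\top\nabla L$. Proposition 1(ii) selects its $C$ smallest entries, in the spirit of gradient-alignment selection [13]. This rule has the maximal value $\chi^2=N/C-1$ in every block, and it still always converges. Feedback can therefore remove selection bias if it uses the prior mean, which FedCor discards.

## 5. Examples without Noise

Theorem 1 must defeat arbitrary rules, and it uses a very ill-conditioned $V$. Much milder instances suffice for the two algorithms of [2]. The proofs are in Appendix B.

### 5.1. A Sharp Threshold for the Proxy

Consider losses $l_k(w)=L(w)+\langle b_k,w\rangle+\text{const}$ with $\sum_kb_k=0$, where $L$ need not be quadratic. Then $V$ is constant, as assumed in [2]. Let $\mathcal C(\kappa,\kappa_V)$ consist of these federations with $M/m\le\kappa$, $V\succ0$ and $\operatorname{cond}(V)\le\kappa_V$.

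**Theorem 2.** Fix $C,E,R$ and $\kappa,\kappa_V\ge1$.

1. If $(\sqrt\kappa-1)(\sqrt{\kappa_V}-1)<2$, the proxy converges to $w^*$ almost surely on every federation in $\mathcal C(\kappa,\kappa_V)$, for every initial point and schedule.
2. If $(\sqrt\kappa-1)(\sqrt{\kappa_V}-1)>2$, then for some $N$ the class contains a quadratic federation in the plane with $B=0$ on which $\liminf_t\|w^t-w^*\|\ge c$. The constant $c>0$ is the same for every initial point and schedule.

For instance, $\kappa=\kappa_V=6$ already allows failure.

### 5.2. FedCor under Perfect Conditioning

**Theorem 3.** Fix $C\ge2$, $E$, $R$ and $\beta$. For some $N$ there is a federation with $l_k(w)=\frac12\|w-x_k\|^2$, $B=0$ and $V$ a positive multiple of $I$, with the following property. From a nonempty open set of initial points, and for every schedule with $\eta_0<1$, FedCor converges to a point other than $w^*$.

By Theorem 2, the proxy converges to $w^*$ on this federation. A convergence guarantee for the proxy therefore does not transfer to FedCor.

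## 6. Conclusion and Future Work

In the worst case, a fixed continuous response to the loss covariance corrects none of its own selection bias. FedCor and its proxy attain the largest possible error floor, and both can fail without noise. These are asymptotic worst-case statements, and they do not dispute the empirical speedups in [2].

Theorem 1 need not apply to strategies whose responses change with time or depend on an unbounded history. The warm-started covariance estimator of [2] is of the latter kind, and we have not analyzed it. We also leave open the equality case of Theorem 2 and the least noise needed in Theorem 1.

## A. Theoretical Analysis

### A.1. From Iterates to Curves

Put $h_n=ER\,\eta_{nR}$ and $s_n=\sum_{j<n}h_j$. Then $s_n\to\infty$.

**Lemma 1.** For every strategy there is a random continuous curve $W$ with
$$\dot W(s)=-G(w_n)\pi_n\qquad(s_n<s<s_{n+1})$$
such that
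$$\rho_n:=\max\{\|W(s)-w^t\|:\ s_n\le s\le s_{n+1},\ nR\le t\le(n+1)R\}$$
tends to $0$ almost surely. Moreover, if $S:=(\sum_{t\ge n_0R}\eta_t^2)^{1/2}\le1/M$, then
$$\mathbb E\Big[\sup_{n\ge n_0}\rho_n\ \Big|\ \mathcal F_{n_0}\Big]\le cS .$$
The constant $c$ depends only on the federation, $E$, $R$ and a bound on $\|w_{n_0}\|$.

*Proof.* Fix such an $n_0$ and condition on $\mathcal F_{n_0}$. For $\eta\le1/M$, the map $w\mapsto w-\eta\nabla l_k(w)$ is a $(1-\eta m)$-contraction. By convexity of the square, a local step from $w$ to $w'$ satisfies

$$\mathbb E\|w'-w^*\|^2\le(1-\eta m)\|w-w^*\|^2+\frac\eta m\max_k\|\nabla l_k(w^*)\|^2+\eta^2\operatorname{tr}BB^\top .$$

Averaging preserves this kind of bound. Hence all later global and local iterates, and their gradients, have second moments at most $c$.

Write $e_n=w_{n+1}-w_n+h_nG(w_n)\pi_n=e_n'+e_n''$. Here $e_n'$ consists of $-h_nG(w_n)(\hat\pi_n-\pi_n)$ and the Gaussian terms of the block. With $w_k^{t,i}$ denoting the local iterates, the rest is

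$$e_n''=\frac1C\sum_{t=nR}^{(n+1)R-1}\ \sum_{k\in K_t}\ \sum_{i=0}^{E-1}\big[\eta_{nR}\nabla l_k(w_n)-\eta_t\nabla l_k(w_k^{t,i})\big].$$

The $e_n'$ are martingale differences with $\mathbb E\|e_n'\|^2\le c\eta_{nR}^2$. Smoothness gives
$$\mathbb E\|e_n''\|\le c(\eta_{nR}^2+\eta_{nR}-\eta_{(n+1)R}).$$
By martingale convergence and Doob's inequality, $\sum e_n$ converges almost surely and $\mathbb E\sup_{n\ge n_0}\|\sum_{j\ge n}e_j\|\le cS$.

Set $W(s_n)=w_n+\sum_{j\ge n}e_j$ and interpolate linearly. This curve has the required slope, and

$$\rho_n\le\Big\|\sum_{j\ge n}e_j\Big\|+h_n\|G(w_n)\pi_n\|+R\max_{nR\le t<(n+1)R}\|w^{t+1}-w^t\| .$$

The squares of the last two terms have expected sum at most $cS^2$ over $n\ge n_0$. Both claims follow. ∎

### A.2. Proof of Proposition 1

(i) Since $G(w^*)p=0$, we have $\|G(w^*)\pi\|\le\|G(w^*)\|_F\|\pi-p\|=\zeta\chi(\pi)$. Once $h_n\le1/M$, contraction for the loss $\sum_k(\pi_n)_kl_k$ gives

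$$\|W(s_{n+1})-w^*\|\le(1-h_nm)\|W(s_n)-w^*\|+h_n(M\rho_n+\zeta\bar\chi).$$

The claim follows from $\sum h_n=\infty$ and $\rho_n\to0$. In particular, under every strategy $W$ is almost surely bounded and Lipschitz.

(ii) The selection gives $\langle\nabla L(w_n),G(w_n)\pi_n\rangle\ge\|\nabla L(w_n)\|^2$. Therefore
$$\frac d{ds}L(W)\le-\|\nabla L(W)\|^2+o(1)\le-2m\big(L(W)-L(w^*)\big)+o(1),$$
and $W\to w^*$. ∎

### A.3. A Trapping Region

In the plane with coordinates $z=(q,v)$, let $Q=(-20,20)^2$ and

$$f_{\rm out}=\max\{|q|-12,\ |q+v|-6\},\qquad f_{\rm in}=\max\{|q|-2,\ |v-q|-1\}.$$

Where $f_{\rm in}\le0$ we have $|q+v|\le5$. Thus $\mathcal A=\{f_{\rm out}\le0\le f_{\rm in}\}$ is a compact annulus between two parallelograms. On it, $|q|\le12$ and $|v|\le18$. Define

$$Z_-=\{q+v=6,\ |q|\le12\}\cup\{v-q=-1,\ |q|\le2\}\cup\{v=0,\ 1\le q\le6\}$$

and $Z_+=-Z_-$. Between any point of $Z_+$ and any point of $Z_-$, one of $q+v$ and $v-q$ differs by at least $1$. Hence $\operatorname{dist}(Z_+,Z_-)\ge1/\sqrt2$.

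**Lemma 2.** Let $z:[T_0,T)\to Q$ be continuous and piecewise linear, with $z(T_0)\in\mathcal A$. Suppose that, away from its breakpoints,

$$|\dot q-v|\le\tfrac1{100},\qquad|\dot v|\le\Lambda,\qquad\pm\dot v\ge30\ \text{ whenever }\operatorname{dist}(z,Z_\pm)\le\tfrac1{10}. \tag{4}$$

Then $z$ stays in $\mathcal A$. Moreover, there is $c_1=c_1(\Lambda)$ such that, for every disc $\mathcal D$ of radius $\omega$ and every $s<T$,

$$\int_{T_0}^se^{-(s-s')}\,\mathbb 1[z(s')\in\mathcal D]\,ds'\le c_1\omega . \tag{5}$$

*Proof.* By central symmetry it suffices to check four sides of $\mathcal A$.

| Side | Consequence of (4) |
|---|---|
| outer, $q=12$ | $v\le-6$, so $\dot q<0$ |
| outer, $q+v=6$ | $\dot q+\dot v\le19-30<0$ |
| inner, $q=2$ | $v\ge1$, so $\dot q>0$ |
| inner, $v-q=-1$ | $\dot v-\dot q\le-30+4<0$ |

These strict inequalities persist near each closed side. So $f_{\rm out}(z)$ decreases whenever it is close to $0$, and $f_{\rm in}(z)$ increases whenever it is close to $0$. This proves invariance.

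Now take a time window of length at most $\ell=1/(40(19+\Lambda))$. Within it, $z$ moves by at most $1/40$. There are two cases.

- If $|v|\ge1/20$ at some time, then $|v|\ge1/40$ throughout. So $q$ is monotone with speed at least $1/100$.
- Otherwise $|v|<1/20$ throughout, and $z\in\mathcal A$ forces $1-\frac1{20}\le|q|\le6+\frac1{20}$. Then $z$ stays within $1/10$ of one of the two horizontal segments of $Z_\pm$. So $v$ is monotone with speed at least $30$.

In both cases $z$ spends time at most $200\omega$ in $\mathcal D$. Summing over windows gives (5) with $c_1=200/(1-e^{-\ell})$. ∎

### A.4. Proof of Theorem 1

**Step 1: the oscillator.** Label the answers so that $\chi=\chi(\pi_+)$, which is positive. Put $a=N(\pi_+-p)/\chi$. Then

$$\sum_ka_k=0,\qquad\frac1N\sum_ka_k^2=1,\qquad a^\top\pi_+=\chi .$$

Since $\pi_-\ne\pi_+$ and $\|\pi_--p\|\le\|\pi_+-p\|$, we also have $a^\top\pi_-<\chi$.

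Choose $\lambda\in(1,\min\{\kappa,2\})$ close to $1$, and a positive $u_0\in(a^\top\pi_-,\chi)$ close to $\chi$. Put $\gamma=\frac12\min\{\chi-u_0,\ u_0-a^\top\pi_-\}$, and choose a small $r\in(0,\gamma/200]$. We make these choices so that

$$u_0>30r,\qquad\frac{2(u_0-30r)^2}{1+\lambda^2}>(1-\delta)\chi^2 . \tag{6}$$

By Definition 1 there are an integer $P$ and neighborhoods $\mathcal U_\pm$ of $\Sigma_\pm$ such that

$$\text{the last }P+1\text{ covariances lie in }\mathcal U_\pm\quad\Longrightarrow\quad\pm(a^\top\pi_n-u_0)\ge\gamma . \tag{7}$$

For $x\in\mathbb R^2$, define affine coordinates $z(x)=(q,v)$ by

$$x_1=u_0+r(q+v/\lambda),\qquad x_2=u_0+r(q+v).$$

Substitution shows that the system $\dot x_1=u-x_1$, $\dot x_2=\lambda(u-x_2)$ is equivalent to

$$\dot q=v,\qquad\dot v=\frac{\lambda(u-u_0)}r-\lambda q-(1+\lambda)v . \tag{8}$$

On $Q$ we have $|\lambda q+(1+\lambda)v|\le100$. Put $\Lambda=101+2\max_k|a_k-u_0|/r$, and let $c_1=c_1(\Lambda)$.

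**Step 2: prescribing the covariance.** Let $c_0=1+\max_\pm\|\Sigma_\pm^{1/2}\|$. The closed $\frac15$-neighborhoods of $Z_+$ and $Z_-$ are disjoint. So there is a smooth $\Psi:\mathbb R^2\to\mathbb R^{N\times N}$ with $\|\Psi\|\le c_0$ that equals $\Sigma_\pm^{1/2}$ within distance $\frac15$ of $Z_\pm$.

Choose $\theta>0$ so that $\mathcal U_\pm$ contains every positive semidefinite matrix within operator-norm distance $6\theta c_0\sqrt N+9\theta^2N+\theta$ of $\Sigma_\pm$. Then choose $\omega\in(0,\frac1{10})$ with $3c_0^2c_1\omega\le\theta^2$.

Take a smooth, compactly supported $\varphi:\mathbb R^2\to\mathbb R^J$ such that

$$\|\varphi\|\le1,\qquad\|\varphi\|=1\text{ on }Q,\qquad\langle\varphi(z),\varphi(z')\rangle=0\text{ if }\|z-z'\|\ge\omega .$$

To obtain it, cover $\overline Q$ by the positivity sets of $J$ bump functions whose supports have diameter less than $\omega$. Normalize the vector of bumps and multiply by a cutoff.

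Define $\Phi(z)=\varphi(z)\otimes\Psi(z)\in\mathbb R^{JN\times N}$, with columns $\Phi_k(z)$. Then

$$\Phi(z)^\top\Phi(z')=\langle\varphi(z),\varphi(z')\rangle\,\Psi(z)^\top\Psi(z'). \tag{9}$$

**Step 3: the federation.** Let $w=(x,y)\in\mathbb R^2\times\mathbb R^{JN}$. Fix a smooth, compactly supported map $\iota$ with $\iota(y)=y$ for $\|y\|\le1$. For small $\varepsilon>0$ define

$$l_k(x,y)=\frac12(x_1-a_k)^2+\frac\lambda2(x_2-a_k)^2+\frac12\|y\|^2+\varepsilon\big\langle\iota(y),\Phi_k(z(x))\big\rangle,$$

$$B=\operatorname{diag}(I_2,\ \varepsilon^{-2}I_{JN}).$$

From now on, constants in $O(\cdot)$ may depend on everything chosen before $\varepsilon$. All Hessians are uniformly within $O(\varepsilon)$ of $\operatorname{diag}(1,\lambda,I)$, and $\nabla L(0)=O(\varepsilon)$. We therefore have

$$m=1-O(\varepsilon),\quad M=\lambda+O(\varepsilon),\quad w^*=O(\varepsilon),\quad\zeta^2=1+\lambda^2+O(\varepsilon). \tag{10}$$

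In particular, $M/m\le\kappa$ for small $\varepsilon$.

Write $Y=y/\varepsilon$, and suppose that $z\in Q$ and $\|Y\|\le3\theta$. Then $G=O(1)$, and the $y$-rows of $G$ equal $\varepsilon(Y\mathbf 1^\top+\Phi(z))$. By (1),

$$\varepsilon^2\Sigma(w)=(Y\mathbf 1^\top+\Phi(z))^\top(Y\mathbf 1^\top+\Phi(z))+O(\varepsilon^2).$$

For small $\varepsilon$, equation (9) and the choice of $\theta$ give

$$\operatorname{dist}(z,Z_\pm)\le\tfrac15,\quad\|Y\|\le3\theta\quad\Longrightarrow\quad\varepsilon^2\Sigma(w)\in\mathcal U_\pm . \tag{11}$$

The federation of the theorem is the rescaled one, with losses $\varepsilon\,l_k(w/\sqrt\varepsilon)$ and noise matrix $\sqrt\varepsilon B$. Rescaling preserves $m$ and $M$. It multiplies the iterates, $w^*$ and $\zeta$ by $\sqrt\varepsilon$, and it multiplies $\Sigma$ by $\varepsilon^2$. The event (3) is unchanged. We thus keep the unscaled coordinates and apply (7) to $\varepsilon^2\Sigma$.

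**Step 4: confinement.** Let $w^\circ$ be the point with $z=(3,0)$ and $y=0$. Note that $(3,0)$ is interior to $\mathcal A$. For $\rho>0$, chosen small after $\varepsilon$, consider the event

$$\mathcal E_{n_0}=\Big\{\max_{0\le j\le P}\|w_{n_0-j}-w^\circ\|\le\rho,\quad\sup_{n\ge n_0}\rho_n\le\rho\Big\}.$$

Work on this event, and let $z(s),Y(s)$ be the coordinates of $W(s)$. At $T_0=s_{n_0}$ we have $z\in\mathcal A$ and $\|Y\|\le2\rho/\varepsilon$. Let $T$ be the first later time at which $z\notin Q$ or $\|Y\|\ge2\theta$. We show that $T=\infty$.

Let $T_0\le s<T$ with $s\in[s_n,s_{n+1})$. The points $w_n,\dots,w_{n-P}$ lie within $(2P+1)\rho$ of $W(s)$. For small $\rho$, their $z$-coordinates are within $\omega$ of $z(s)$, and their $Y$-coordinates have norm at most $3\theta$.

Put $u=a^\top\pi_n$. By (11) and (7), we have $\pm(u-u_0)\ge\gamma$ whenever $\operatorname{dist}(z(s),Z_\pm)\le\frac1{10}$. By Lemma 1, $z(s)$ satisfies (8) up to errors $O(\varepsilon+\rho)$, which we make smaller than $1/100$. Since $\lambda\gamma/r\ge200$, all conditions in (4) hold. Lemma 2 now gives $z(s)\in\mathcal A$ and (5) on $[T_0,T)$.

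It remains to control $Y$. For $s\in[s_n,s_{n+1})$, let $\hat z(s),\hat Y(s)$ be the coordinates of $w_n$, and put $F(s)=\Phi(\hat z(s))\pi_n$. Then $\dot Y=-\hat Y-F$ and $\|\hat Y-Y\|\le\rho/\varepsilon$. Hence

$$\|Y(s)\|\le\frac{3\rho}\varepsilon+\Big\|\int_{T_0}^se^{-(s-s')}F(s')\,ds'\Big\| .$$

We have $\|F\|\le c_0$. By (9), $\langle F(s'),F(s'')\rangle=0$ unless $\|z(s')-z(s'')\|\le3\omega$. Expand the squared norm as a double integral and apply (5) to the inner integral. This gives

$$\Big\|\int_{T_0}^se^{-(s-s')}F(s')\,ds'\Big\|^2\le3c_0^2c_1\omega\le\theta^2 .$$

For $\rho\le\varepsilon\theta/6$ we obtain $\|Y\|\le\frac32\theta$ on $[T_0,T)$. Since $\mathcal A$ is a compact subset of $Q$, continuity forces $T=\infty$.

On $\mathcal A$ we have $x_1,x_2\ge u_0-30r$. Together with (6), (10) and $\rho_n\to0$, this shows that (3) holds almost surely on $\mathcal E_{n_0}$, provided $\varepsilon$ is small.

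**Step 5: probabilities.** If $w^0=w^\circ$, take $n_0=0$. Lemma 1 and Markov's inequality give $\Pr(\mathcal E_0)\ge1-cS_0/\rho\ge1-\delta$ for small $S_0$.

For an arbitrary initial point and schedule, take $n_0>P$ large. Since $B$ is nonsingular, each $w_{n+1}$ has an everywhere positive density given $\mathcal F_n$. So the first condition in $\mathcal E_{n_0}$ has positive probability. Given that condition, Lemma 1 shows that the second has probability at least $1/2$ when $n_0$ is large enough. ∎

### A.5. Proofs of the Corollaries

*Corollary 1.* In the first part, every value of $f$ is an answer, and there is another answer different from it. Apply Theorem 1 and Proposition 1(i). In the second part, suppose that $f(\Sigma_0)\ne p$ at a continuity point. Swap two clients with different frequencies. This gives a second, different answer, so $\mathrm{Floor}_\kappa>0$. ∎

*Corollary 2.* Let $\Sigma_+$ be block diagonal, with blocks $\beta^{-2R}I_C$ and $N^{-2}\mathbf 1\mathbf 1^\top$. (For the proxy take $\beta=1$.) Conditioning on some of the first $C$ coordinates leaves the covariance of the others unchanged. In (2), each remaining client $k\le C$ has score $\beta^{\tau_k-R}/N\ge1/N$. Each client $k>C$ has score at most $(N-C)/N^2<1/N$. The first $C$ entries of $\Sigma_+p$ are also strictly the largest.

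These finitely many strict inequalities have positive denominators, so they persist near $\Sigma_+$. Both strategies therefore answer $\Sigma_+$ with the uniform distribution on $\{1,\dots,C\}$, for which $\chi^2=N/C-1$. Relabeling gives a different answer. Apply Theorem 1 and Proposition 1(i).

Finally, $\Sigma_+$ has rank $C+1\le d$. A best rank-$d$ approximation of $\Sigma$ is thus within $2\|\Sigma-\Sigma_+\|$ of $\Sigma_+$, and the answers are unchanged. ∎

## B. Convergence Analysis of the Proxy and of FedCor

### B.1. Proof of Theorem 2

**Angles.** Define $\alpha(\kappa)\in[0,\pi/2)$ by $\cos\alpha(\kappa)=2\sqrt\kappa/(\kappa+1)$. The Kantorovich inequality says that the angle between $g\ne0$ and $Hg$ is at most $\alpha(\kappa)$ whenever $H\succ0$ and $\operatorname{cond}(H)\le\kappa$. Equality holds for $H=\operatorname{diag}(1,\kappa)$ and $g=(\sqrt\kappa,1)$.

We have $\tan\alpha(\kappa)=(\kappa-1)/(2\sqrt\kappa)$, and

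$$(\kappa-1)(\kappa_V-1)-4\sqrt{\kappa\kappa_V}=\big[(\sqrt\kappa-1)(\sqrt{\kappa_V}-1)-2\big]\big[(\sqrt\kappa+1)(\sqrt{\kappa_V}+1)-2\big].$$

So $\alpha(\kappa)+\alpha(\kappa_V)$ is below $\pi/2$ in the first case of the theorem and above $\pi/2$ in the second.

**A Lyapunov function.** For $|K|=C$ let $b_K=\frac1C\sum_{k\in K}b_k$. Let $\mathcal B$ be the convex hull of these points, and put $\psi(y)=\max_{b\in\mathcal B}\langle b,y\rangle$. Since $0\in\mathcal B$, we have $\psi\ge0$. In block $n$ the proxy selects a set $K$ with $\langle b_K,V\nabla L(w_n)\rangle=\psi(V\nabla L(w_n))$. Define

$$\mathcal L(w)=\psi(V\nabla L(w))+\tfrac12\nabla L(w)^\top V\nabla L(w).$$

This function is continuous, vanishes at $w^*$, and is at least a positive multiple of $\|w-w^*\|^2$.

**Below the threshold.** The triangle inequality for angles gives $\langle Vg,\nabla^2L(w)g\rangle>0$ for all $w$ and all $g\ne0$.

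By Appendix A.2, the curve $W$ is almost surely bounded and Lipschitz. Suppose that $\mathcal L^*=\limsup_s\mathcal L(W(s))>0$, and choose $T_j\to\infty$ with $\mathcal L(W(T_j))\to\mathcal L^*$. Along a subsequence, $W(T_j+\cdot)$ converges uniformly on $[-1,0]$ to a Lipschitz curve $\bar W$, and the derivatives converge weakly in $L^2$.

Since $\rho_n\to0$, the selected vectors $b_K$, viewed as functions of time, converge weakly to $b=-\dot{\bar W}-\nabla L(\bar W)$. Convexity gives $b(s)\in\mathcal B$ almost everywhere. Passing to the limit in the integrated selection identity gives
$$\int_{-1}^0\big[\psi(V\nabla L(\bar W))-\langle b,V\nabla L(\bar W)\rangle\big]ds=0 .$$
The integrand is nonnegative, so it vanishes almost everywhere.

Thus, for almost every $s$, the nonnegative function
$$s'\mapsto\psi(V\nabla L(\bar W(s')))-\langle b(s),V\nabla L(\bar W(s'))\rangle$$
vanishes and is differentiable at $s'=s$. Its derivative there is $0$. With $g=\nabla L(\bar W)+b=-\dot{\bar W}$, it follows that

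$$\frac d{ds}\mathcal L(\bar W)=-\langle Vg,\nabla^2L(\bar W)g\rangle\le0 .$$

Near $s=0$ we have $\bar W\ne w^*$, and so $g^\top V\nabla L\ge\nabla L^\top V\nabla L>0$. There $g\ne0$ and the decrease is strict. Hence $\mathcal L(\bar W(-1))>\mathcal L^*$, contradicting the definition of $\mathcal L^*$. Therefore $w^t\to w^*$.

**Above the threshold.** Fix a unit vector $u\in\mathbb R^2$. Choose $H\succ0$ with condition number $\kappa$, and $V_0\succ0$ with condition number slightly below $\kappa_V$, which turn $u$ by their maximal angles in opposite directions. Then $u^\top V_0Hu<0$. For small $\delta>0$, all four vertices $b=\pm u\pm\delta u^\perp$ of a thin rectangle satisfy $b^\top V_0Hb<0$.

Let $L(w)=\frac12w^\top Hw$ and $B=0$. The first $4C$ clients form four consecutive groups of size $C$, one for each vertex, with $b_k$ equal to that vertex. Choose $\delta'>0$ so that the four points $\pm\delta'V_0^{1/2}\mathbf e_i$, $i=1,2$, lie inside the rectangle. Add $N'$ clients at each of them.

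As $N'\to\infty$, $\operatorname{Cov}_k(b_k)$ tends to $\frac12\delta'^2V_0$. For large $N'$ we therefore have $\operatorname{cond}(V)\le\kappa_V$ and $b^\top VHb<0$ at each vertex. By continuity there are $c',\mathcal L_0>0$ such that

$$\mathcal L(w)\le\mathcal L_0\quad\Longrightarrow\quad(Hw+b)^\top VH(Hw+b)\le-c'\quad\text{for every vertex }b .$$

A linear function on the rectangle is maximized at a vertex. By the tie-breaking rule, the proxy therefore always selects one of the first four groups. Let $b$ be its vertex in block $n$. Put $g=Hw_n+b$ and $h_n'=E\sum_{t=nR}^{(n+1)R-1}\eta_t$. The iterates are bounded, so $w_{n+1}=w_n-h_n'g+O(h_n'^2)$.

The quadratic $b^\top VHw+\frac12w^\top HVHw$ is a lower bound for $\mathcal L(w)$. At $w_n$ it equals $\mathcal L(w_n)$ and has gradient $HVg$. Hence

$$\mathcal L(w_{n+1})\ge\mathcal L(w_n)-h_n'\,g^\top VHg-O(h_n'^2).$$

For large $n$, the value $\mathcal L(w_n)$ thus rises by at least $c'h_n'/2$ whenever it is at most $\mathcal L_0$. Its increments tend to $0$, and $\sum h_n'=\infty$. So $\liminf_n\mathcal L(w_n)\ge\mathcal L_0$. The movement within a block also tends to $0$, which proves the claim. ∎

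### B.2. Proof of Theorem 3

**Construction.** In $\mathbb R^C$ put $f_j=\mathbf e_j$ for $j<C$, and $f_C=-\sum_{j<C}\mathbf e_j$. Let $o_j=\mathbf 1-f_j$, so that the points $o_j$ have mean $\mathbf 1$. Let $\Gamma$ be the group of signed permutation matrices of size $C$. The client optima $x_k\in\mathbb R^C\times\mathbb R^J$ are of two kinds:

- $R2^J$ copies of $(o_j,0)$ for each $j\le C$, called the clients of *type $j$*;
- $R$ copies of $(Uo_j,\nu\sigma)$ for each $U\in\Gamma\setminus\{I\}$, $j\le C$ and $\sigma\in\{\pm1\}^J$, called the *background* clients.

The optima have mean $0$, so $w^*=0$ and $\nabla L(w)=w$. Their covariance is block diagonal. By $\Gamma$-invariance the first block is $c_2I$, with $c_2>0$ independent of $J$. The second block is $\nu^2(1-1/|\Gamma|)I$. Choose $\nu>0$ to make the two multiples equal, so that $V$ is a positive multiple of $I$. Then choose $J$ so large that

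$$\frac{\sqrt C\,\max_{U,j}\|\mathbf 1-Uo_j\|}{\nu\sqrt J}\le\frac14 . \tag{12}$$

**Scores.** Let $g_k=w-x_k$. Let $\Pi$ project orthogonally to the gradients already selected in the current round. Up to a common positive factor, the score (2) is $\beta^{\tau_k}$ times the *raw score* $\langle w,\Pi g_k\rangle/\|\Pi g_k\|$.

Put $w^\infty=(\mathbf 1,0)$ and consider $w=w^\infty+\varrho e$, with $\varrho>0$ and $e$ a unit vector. A client of type $j$ has gradient $(f_j,0)+\varrho e$. Suppose that one client of each type in $A\subseteq\{1,\dots,C-1\}$ has been selected. As $(\varrho,e)\to(0,\mathbf e_C)$, the raw scores behave as follows.

- A type in $A$ has score $0$.
- A type $j<C$ outside $A$ has score tending to $1$.
- If $|A|<C-1$, type $C$ has score tending to $-\sqrt{C-1-|A|}$.
- If $|A|=C-1$, type $C$ has $\Pi g_k=C\varrho\,\Pi e$, because the gradients of the $C$ types sum to $C\varrho e$. Its score tends to $1$.
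- Each background client has limiting score at most $1/4$, by (12).

Choose $\varrho_0>0$ and an open neighborhood of $\mathbf e_C$ on the sphere on which all these scores are within $1/4$ of their limits for $0<\varrho<\varrho_0$. Let $\Omega$ be the corresponding open set of points $w$.

**Dynamics.** Suppose that a block starts in $\Omega$. Every type has at least $R$ copies. As long as each round uses one copy of each type, every type retains a copy with $\tau_k=0$ for the next round of the block. By the scores above and induction, FedCor selects exactly one client of each type in every round of the block.

The selected optima have mean $w^\infty$, so

$$w^{t+1}-w^\infty=(1-\eta_t)^E(w^t-w^\infty).$$

Since $0<\eta_t<1$, the iterates remain in $\Omega$. Since $\sum\eta_t=\infty$, they converge to $w^\infty\ne w^*$. ∎
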